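# Tangent And Discontinuous Edges Of Entrainment In A Driven Integrate-And-Fire Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which phase-locked states of a sinusoidally driven leaky integrate-and-fire neuron end in a tangent bifurcation and which in a discontinuous one. We work in the range of currents where the input is positive and the firing map has a jump, away from the lower end of that range. Let $n$ be the length of the continued fraction of the locking ratio $p/q$, and let $\epsilon$ be the distance from the right edge of its plateau to the current at which the jump appears. We prove that the edge is tangent if $\epsilon\le e^{-Cn}$ and discontinuous if $\epsilon\ge Ce^{-cn}$, whatever the size of $q$. For an open set of drive amplitudes, infinitely many right edges are tangent. As $p/q$ approaches any irrational ratio in this range, the coherence time at the discontinuous edges diverges. It is asymptotic to a constant times $q/Q$, where $Q$ obeys an explicit deformation of the recursion for $q$.

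&nbsp;

A neuron that fires under a constant current can be entrained by a rhythm, so that it produces $q$ spikes in every $p$ cycles. Each such pattern persists over a plateau of currents. The way the pattern is lost at the edge of its plateau determines how long the cell takes to lock there, and how quickly it slips once locking fails.

Engelbrecht and Mirollo [1] studied these edges as dynamical phase transitions of the leaky integrate-and-fire (IF) neuron. Where the firing map has a jump, they found that left edges are tangent bifurcations, with a diverging coherence time. Most right edges are instead discontinuous bifurcations, with a finite coherence time. In their numerical example they found three exceptions, at the ratios $3/2$, $7/5$ and $11/8$. In this letter we ask what singles out such exceptions, and how long the coherence time is at the other edges. Both answers come from the continued fraction of the locking ratio.

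We measure time in radians of the drive and voltage in units of the distance from reset to threshold. The model is then
$$\dot v=\sigma(-v+I+E\cos t),\tag{1}$$
with $v$ reset to $0$ when it reaches $1$. Here $\sigma=1/\omega\tau$, and $I$, $E$ stand for $RI/\Delta v$, $E/\Delta v$ of [1]. We fix $\sigma,E>0$ and take $I>I_*=\max\{E,\,1-E/\sqrt{1+\sigma^{-2}}\}$, so that the input is positive and the neuron fires. For $j=0,1$ put
$$H_j(t)=\int_{-\infty}^t e^{\sigma s}(I-j+E\cos s)\,ds,\qquad G(t)=H_0^{-1}\Big(\max_{s\le t}H_1(s)\Big).\tag{2}$$
A reset at $t_0$ is followed by a spike at the first $t$ with $H_1(t)=H_0(t_0)$. Thus $G$ inverts the firing map $F$. It is continuous, nondecreasing, and commutes with translation by $2\pi$.

For $I\ge I_c=1+E$ the map $G$ is a homeomorphism. For $\epsilon=I_c-I>0$ it is constant on an interval $U=[\beta,\alpha]$ and on its translates, which we call *gaps*. Here $\beta\in(0,\pi)$ is the zero of $f(t)=I-1+E\cos t$, and $\alpha>\pi$ is the next time at which $H_1$ regains the value $H_1(\beta)$. The map $F$ jumps across the gaps, and we take it to be right-continuous.

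The mean interspike interval in units of the drive period is $\rho(I)=\lim_j F^j(t)/2\pi j$. It is continuous in the parameters, nonincreasing in $I$, and takes each irrational value at most once [2,3]. We write $\rho_c=\rho(I_c)$. The plateau $[I_r^-,I_r^+]$ of $r=p/q$ consists of the currents for which
$$P(t)=G^q(t)+2\pi p-t\tag{3}$$
has a zero. Since $P$ increases strictly with $I$, by (8) below, the right edge is characterized by $\min P=0$. Since $P$ decreases on $U$, a periodic orbit at that edge can meet $U$ only at $\alpha$.

We call the right edge *tangent* if $\alpha$ is not periodic there. Every periodic orbit then avoids the gaps and has multiplier $1$. We call it *discontinuous* if the orbit of $\alpha$ is the only periodic orbit and $\mu_r=(F^q)'(\alpha^+)<1$. The coherence time of [1], counted in spikes, is then $\xi_r=q/\ln(1/\mu_r)$.

Write $r=[a_0;a_1,\dots,a_n]$ with $n$ *odd*. This expansion exists and is unique when $a_n=1$ is allowed. Let $p_k/q_k$ be its convergents. Let $n_c$ be the largest even $k<n$ such that $p_k/q_k<\rho(I)$ for all $I<I_c$, with $n_c=0$ if there is none. Roughly, $n-n_c$ counts the digits of $r$ after it parts from $\rho_c$.

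**Theorem 1.** *Fix $I_1\in(I_*,I_c)$. There are constants $c,C>0$, locally uniform in $E$, with the following property. Let the plateau of $r$ lie in $[I_1,I_c)$, and put $\epsilon_r=I_c-I_r^+$.*

*(a) If $\epsilon_r\le e^{-C(n-n_c)}$, the right edge is tangent. If also $\omega\tau>1/\sqrt2$, the tangency is exactly quadratic.*

*(b) If $\epsilon_r\ge Ce^{-cn}$, the right edge is discontinuous.*

**Corollary.** *Let $\mathcal T$ be the set of ratios as in Theorem 1 whose right edge is tangent.*

*(i) Every accumulation point of $\mathcal T$ other than $\rho_c$ is rational.*

*(ii) The length $n$ is bounded on $\mathcal T$ if and only if $\rho$ is constant on a left neighborhood of $I_c$.*

*(iii) For every $\sigma$ there is an open set of amplitudes $E$, accumulating at $0$, for which infinitely many tangent right edges accumulate at a current strictly below $I_c$.*

To describe the coherence time, we deform the recursion $q_k=a_kq_{k-1}+q_{k-2}$. Set $Q_{-1}=0$, $Q_0=1$ and
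$$Q_k=\begin{cases}(1-2^{-a_k})\,Q_{k-1}+Q_{k-2},&k\text{ odd},\\[2pt] a_k\,Q_{k-1}+2^{-a_{k-1}}\,Q_{k-2},&k\text{ even},\end{cases}\tag{4}$$
and let $Q(r)=Q_n$.

**Theorem 2.** *Let $I_0\in(I_*,I_c)$ be any current for which $\rho_0=\rho(I_0)$ is irrational. All rationals close enough to $\rho_0$ have discontinuous right edges, and the limit*
$$\lim_{r=p/q\to\rho_0}\ \xi_r\,\frac{Q(r)}{q}\tag{5}$$
*exists and lies in $(0,\infty)$. In particular $\xi_r\ge c\,(4/3)^{n/2}$ near $\rho_0$. If the digits of $\rho_0$ are eventually $1$, then along its convergents $\xi_r$ is within constant factors of $q^\gamma$, where*
$$\gamma=1-\frac{\ln(1+1/\sqrt2)}{\ln\big((3+\sqrt5)/2\big)}\approx0.444 .$$

Both kinds of right edge have been described before. Derks, Glendinning and Skeldon [4] derived the square-root opening of the gap and related the two bifurcation sequences to the one-sided multiplier. Like [1], they excluded tangent right edges when $F$ is convex. Theorem 1 needs no convexity and is uniform as the gap closes.

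The map $G$ has a flat interval with one quadratic and one linear end. For a fixed map of this kind, Graczyk [5] bounded the logarithms of the closest returns between two products (see [6, Theorem 2.5]). When all digits are $1$, these grow by factors $3/2$ and $4$ per pair of digits. Coefficients of the form (4) occur in one-sided inequalities, for bounded digits, in [7,8]. Palmisano and Tangue [9] obtained exact asymptotics for Fibonacci rotation numbers, and $1+1/\sqrt2$ is a value of their unstable eigenvalue. The advance in Theorem 2 is an exact asymptotic law for arbitrary, possibly unbounded, digits. Our Lemmas 1–3 adapt the cross-ratio and shortest-interval arguments of Świątek and Herman [10,11] and of [7], and Lemma 4 is a one-sided Koebe principle [12].

&nbsp;

We begin with estimates that hold uniformly for $I\in[I_1,I_c)$ and locally uniformly in $E$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

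Substituting $t=\pi+(\pi-\beta)s$ gives $f=\epsilon(s^2-1)+O(\epsilon^2)$ for bounded $s$. The condition $\int_\beta^\alpha e^{\sigma t}f\,dt=0$ then places $\alpha$ at $s=2+o(1)$ as $\epsilon\to0$. Using compactness for larger $\epsilon$, we obtain
$$|U|\asymp\epsilon^{1/2},\qquad f(\alpha)\asymp\epsilon.\tag{6}$$
Outside the gaps, (2) gives
$$G'(t)\asymp f(t)=2E\,\Big|\sin\frac{t-\beta}2\,\sin\frac{t+\beta}2\Big|.\tag{7}$$

If $s$ attains the maximum in (2), then $H_0(s)-H_0(G(t))=e^{\sigma s}/\sigma$, so $s-G(t)\ge c$. Raising $I$ to $I'$ adds $(I'-I)e^{\sigma t}/\sigma$ to both functions $H_j(t)$. Hence, on any compact range of currents,
$$G_{I'}(t)\ge G_I(t)+c\,(I'-I).\tag{8}$$
Finally, since $|I-1|<E$, the Schwarzian derivative of $H_1$ satisfies
$$SH_1=-\frac{E\,(E+(I-1)\cos t)}{f^2}-\frac12\Big(\sigma+\frac{f'}f\Big)^2\le0.\tag{9}$$

For an interval $J$ cut into three consecutive pieces $L,M,L'$, define the cross-ratio
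$$\chi(J)=\frac{|L|\,|L'|}{|L\cup M|\,|M\cup L'|}.$$
A family of intervals has *multiplicity* at most $K$ if it covers no point more than $K$ times modulo $2\pi$.

**Lemma 1.** *Suppose the intervals $G^jJ$, $0\le j<N$, have multiplicity at most $K$, and gaps fill at most half of each $G^jM$. Then $\chi(G^NJ)\le C^K\chi(J)$.*

*Proof.* If $G^jJ$ meets no gap, then $G=H_0^{-1}\circ H_1$ on it. By (9), $H_1$ does not increase $\chi$ [12, Ch. IV]. The map $H_0^{-1}$ multiplies $\chi$ by at most $\exp(C|G^jJ|)$, and these lengths sum to at most $2\pi K$.

In the remaining steps $G^jJ$ contains an end of a gap, so there are at most $2K$ of them. At such a step, rename the pieces $L,M,L'$ and put $X=L\cup M$. By symmetry it suffices to bound $(|GL|/|L|)/(|GX|/|X|)$. If $|L|\ge|M|$, this is at most $2$. Otherwise at least a quarter of $X$ lies outside the gaps. Each sine in (7) is, in modulus, at least $c$ times its maximum on $X$, except on a set of measure $|X|/16$. So $|GX|\ge c|X|\max_X|f|$, while $|GL|\le C|L|\max_X|f|$. ∎

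Suppose now that $\alpha$ is periodic with ratio $r$. List its orbit and the translates of that orbit in increasing order as $z_i$, with $z_0=\alpha$. Then
$$z_{i+q}=z_i+2\pi,\qquad F(z_i)=z_{i+p},\qquad U\subset(z_{-1},z_0].$$
Put $m_k=(-1)^k(q_kp-p_kq)$. Thus $m_{-1}=q$, $m_{n-1}=1$, $m_n=0$ and $m_{k-1}=a_{k+1}m_k+m_{k+1}$. We use two standard facts about the residues $jp \bmod q$, valid for $0\le k<n$.

- *Separation:* those with $0\le j<q_{k+1}$ are at least $m_k$ apart.
- *Density:* those with $0\le j<q_k+q_{k+1}$ meet every string of $m_k$ consecutive residues.

Separation supplies all the multiplicity bounds below.

&nbsp;

We treat the tangent edges first. On scales much larger than the gap, $G$ looks like a map with a cubic critical point, and each digit refines the scale by only a bounded factor. Call $[z_i,z_{i+m_k}]$ a *$k$-block*. Let $d_k$ be the length of the shortest $k$-block containing $U$, so that $d_{-1}=2\pi$.

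**Lemma 2.** *There are constants $K_0$ and $\delta\in(0,1)$ with the following property. If $-1\le k<n$ and $d_k\ge K_0|U|$, then, with $\ell=\delta d_k$, the map $g=G^{q_{k+1}}+2\pi p_{k+1}$ sends $[\alpha-\ell,\alpha+\ell]$ to an interval of length at most $\ell/2$.*

*Proof.* We choose $\delta$ small and then $K_0\ge2/\delta$ large. The constants below depend on neither. Since $\pi\in U$ and $|U|\le\ell$, (7) gives $G'\le C\ell^2$ on $[\alpha-\ell,\alpha+\ell]$. This settles $k=-1$.

Let $k\ge0$, $m=m_k$ and $B_i=[z_i,z_{i+m}]$. Gaps fill at most half of every $B_i$. If $B_{i_0}$ is the shortest of all $k$-blocks, then it and its two neighbors have $\chi\ge1/4$. Lemma 1 gives
$$|B_i|\le C|B_{i\pm m}|\quad\text{whenever } i\equiv i_0+jp,\ \ 0\le j\le18q_{k+1}.$$
Given any $i_1$, density provides such an $i\in(i_1-m,i_1]$ with $8q_k\le j<9q_k+q_{k+1}$. Since $q_kp\equiv\pm m$, the inequality holds for all seventeen blocks $B_{i+lm}$, $|l|\le8$. They are therefore comparable, and so
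$$z_{i'+2m}-z_{i'}\asymp z_{i_1+8m}-z_{i_1-8m}\qquad(i_1-8m\le i'\le i_1+6m).\tag{10}$$
In particular $D=z_{2m}-z_0\ge cd_k$, and we may assume $\ell\le D$.

Take $L=[\alpha,\alpha+\ell]$, $M=[\alpha+\ell,z_{4m}]$ and $L'=[z_{4m},z_{6m}]$. By (7), $|GL|\le C\ell^3$ and $|G(L\cup M)|\ge cD^3$, so $\chi(GJ)\le C\ell^3/D^3$. By (10), any $G^jM$ that meets a gap has length at least $cd_k\ge cK_0|U|$. For large $K_0$, gaps fill at most half of it. Lemma 1 now gives $\chi(gJ)\le C\ell^3/D^3$.

The map $g$ shifts indices by $m_{k+1}\le m$, so $|gL'|\asymp|gJ|\asymp D$ by (10). It follows that $|gL|\le C\ell^3/D^2\le C\delta^2\ell$. The mirror-image argument gives the same bound for $[\alpha-\ell,\alpha]$. Take $C\delta^2\le1/4$. ∎

*Proof of Theorem 1(a).* Suppose $\alpha$ is periodic at $I=I_r^+$, and that $d_k\ge K_0|U|$.

If $k+1<n$, then $g$ has no fixed point, and it sends one end of each $(k+1)$-block to the other. If $d_{k+1}\le\ell/2$, Lemma 2 would make $g$ map $[\alpha-\ell,\alpha+\ell]$ into itself, which is impossible. So $d_{k+1}\ge\delta d_k/2$. If $k+1=n$, then $g(\alpha)=\alpha$, and Lemma 2 gives $P(\alpha+\ell)<0$, contrary to $\min P=0$. Induction on $k$ therefore shows that
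$$d_k\,(\delta/2)^{\,n-1-k}<K_0|U|\le C\epsilon^{1/2}\qquad(-1\le k<n).\tag{11}$$
Taking $k=-1$ gives $\epsilon>e^{-Cn}$, which settles the case $n_c=0$.

If $k=n_c>0$, the map $G_c$ at $I_c$ satisfies $G_c^{q_k}(t)+2\pi p_k\le t$ for all $t$. Also $|G_c(t)-G_c(\pi)|\le C|t-\pi|^3$. By (8), $G(\pi+\lambda)\le G_c(\pi-\lambda)$ when $\lambda$ is a small multiple of $\epsilon^{1/3}$. Let $[z,z']$ be a $k$-block containing $U$. If $z'\le\pi+\lambda$, then
$$z=G^{q_k}(z')+2\pi p_k\le G_c^{q_k}(\pi-\lambda)+2\pi p_k\le\pi-\lambda.$$
In every case the block has length at least $\lambda$, so $d_k\ge c\epsilon^{1/3}$. Now (11) gives $\epsilon^{1/6}\ge c(\delta/2)^{n-n_c}$, and hence $\epsilon>e^{-C(n-n_c)}$. This proves the criterion for tangency.

For the order of contact, use the coordinate $H_1(t)$ near the periodic orbit. In it $F$ becomes $H_0\circ H_1^{-1}$, and translation by $2\pi$ becomes a dilation. A direct computation gives
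$$f(f+1)\,(SH_0-SH_1)=\sigma f'-f''+\tfrac32f'^2\Big(\frac1f+\frac1{f+1}\Big)\ge E\Big(\tfrac32-\tfrac12\cos t-\sigma\sin t\Big),$$
where we used $0<f\le E(1+\cos t)$. The right side is positive for $\sigma<\sqrt2$, so the return map has positive Schwarzian derivative. If its second derivative vanished at the periodic point, its third would not, and its graph would cross the diagonal. That contradicts $\min P=0$. ∎

&nbsp;

We turn to the discontinuous edges. Here we need the opposite estimate: every few digits refine the scale by a definite factor, however small the gap. Assume again that $\alpha$ is periodic, and put $y(j)=\beta-z_{-j}$.

**Lemma 3.** *There is a constant $\theta<1$ such that $y(m_k)\le C\theta^k$ for $0\le k<n$.*

*Proof.* Let $k\le n-2$, $m=m_k$ and $m'=m_{k+1}$. Choose $i_0$ minimizing $z_{i+2m}-z_i$. By density, there are $i\in[-2m,-m)$ and $0\le j<q_k+q_{k+1}\le q_{k+2}$ with $i\equiv i_0+jp$. Take $J=[z_{i-2m},z_{i+4m}]$ and $M=[z_{-m'},\beta]$. The choice of $i_0$ gives $\chi(G^jJ)\ge1/4$.

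The interval $M$ contains no gap. For $0<s<q_{k+2}$, neither does $G^sM=[z_{-m'-sp},z_{-sp}]$, by separation at level $k+1$. Lemma 1 gives $\chi(J)\ge c$, and so $y(m_{k+1})\le(1-c)\,y(4m_k)$. Since $4m_k\le m_{k-4}$ for $k\ge4$, the lemma follows. ∎

In place of the convexity used in [1,4], we use a bound on the total decrease (the negative variation) of $\ln F'$. Between two jumps,
$$\ln F'(t)=\sigma\big(t-F(t)\big)+\ln(I+E\cos t)-\ln f(F(t)).$$
There $f(F(t))$ starts at $f(\alpha)$, rises at most once, and falls to zero. By (6), the negative variation of $\ln F'$ is at most $\ln(C/\epsilon)$.

Suppose $F^N$ is continuous on an interval $W$, and $W,\dots,F^{N-1}W$ have multiplicity at most $K$. Then $\ln(F^N)'$ has negative variation at most $K\ln(C/\epsilon)$ on $W$. In particular,
$$(F^N)'(s)\le(C/\epsilon)^K\,(F^N)'(t)\qquad(s<t\text{ in }W).\tag{12}$$

*Proof of Theorem 1(b).* We have $P(\alpha)\le0$ at $I_r^-$ and $P(\alpha)\ge0$ at $I_r^+$. So $\alpha$ is periodic at some current $I$ in the plateau, where $\epsilon\ge\epsilon_r$.

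At this current $F^q-2\pi p$ maps $[z_{-1},z_0)$ continuously onto $[z_{-1},\beta)$. The intermediate images are the $q$ disjoint intervals $[z_{i-1},z_i)$ modulo $2\pi$. By Lemma 3, the mean slope is at most $y(1)/|U|\le C\theta^n\epsilon^{-1/2}$. By (12), the mean slope on every initial segment $[z_{-1},t]$ is at most $C\theta^n\epsilon^{-3/2}$.

Under the hypothesis of (b), with suitable constants, this bound is below $1/2$. Hence the multiplier is below $1$, and $F^q(t)-2\pi p<t$ on $(z_{-1},z_0)$. Applying powers of $F$ extends the inequality to every $t$ off the orbit. Equivalently, $P>0$ off the orbit. Thus $I=I_r^+$ and the edge is discontinuous. ∎

*Proof of the Corollary.* Away from $\rho_c$ the distance $\epsilon_r$ is bounded below, so (b) bounds $n$ on $\mathcal T$ there. Rationals of bounded length accumulate only at rationals. This proves (i), and the same bound proves the "if" part of (ii).

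Conversely, suppose $\rho(I)>\rho_c$ for all $I<I_c$. Then $\epsilon_r\to0$ as $r\downarrow\rho_c$. If $\rho_c$ is irrational, its odd convergents have $n-n_c=1$, so all but finitely many lie in $\mathcal T$. If $\rho_c=[a_0;\dots,a_k]$ with $k$ even, consider $[a_0;\dots,a_k,j,1,\dots,1]$ with any fixed even number of final $1$'s. By (a), it lies in $\mathcal T$ for large $j$. This proves (ii).

For (iii), note that $\rho_c\to\infty$ as $E\to0$, because the input at $I_c$ never exceeds $1+2E$. So $\rho_c$ is irrational for arbitrarily small amplitudes. Fix one, and take $0<\eta<\min(e^{-3C},I_c-I_1)$. For large even $k$ the convergents of $\rho_c$ satisfy
$$p_k/q_k<\rho_c<p_{k+1}/q_{k+1}<\rho(I_c-\eta).$$
With these two fractions held fixed, the inequalities persist for nearby $E$. The ratios $[a_0;\dots,a_{k+1},j,1]$ have $n-n_c\le3$ and tend to $p_{k+1}/q_{k+1}$. By (a), they lie in $\mathcal T$ for all large $j$. ∎

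&nbsp;

It remains to compute the coherence time. As $r\to\rho_0$, the plateau of $r$ shrinks to $I_0$ and $n\to\infty$, so Theorem 1(b) applies. We work at $I=I_r^+$. From here on constants may depend on $I_0$, so that $|U|\asymp1$, and $k$ runs from a large constant up to $n$.

We move the origin to the jump by setting
$$x_i=z_{i-p}-z_{-p},\qquad\phi(x)=F(z_{-p}+x),\qquad h_k=F^{q_k-1}-2\pi p_k-z_{-p},\qquad F_k=h_k\circ\phi.$$
Then
$$\phi(x_i)=z_i,\qquad F_k(x_i)=x_{i+(-1)^km_k},\qquad h_k=F_{k-1}^{\,a_k}\circ h_{k-2}.$$
By (7), $\phi'\ge c$ everywhere, $\phi'\asymp1$ on $[0,\pi]$, and $\phi'(-u)\asymp u^{-1/2}$ for $0<u<2\pi$.

Put $\zeta_k=z_{m_{k-1}}$. Let $W_k=(z_{-m_{k-1}},\zeta_k)$ for odd $k$, and $W_k=(z_{-m_{k-1}-1},\zeta_k)$ for even $k$. In both cases $U\subset W_k$.

**Lemma 4.** *The map $h_k$ is smooth on $W_k$, and $\ln h_k'$ has bounded negative variation there. Moreover $h_k'(t)\asymp h_k'(t')$ whenever $t,t'\in W_k$ and $\zeta_k-t\asymp\zeta_k-t'$.*

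*Proof.* The jumps of $h_k$ are at the $z_i$ with $i\equiv-jp$, $0<j<q_k$. Separation gives $|i|\ge m_{k-1}$. For even $k$, the value $i=-m_{k-1}$ would require $q$ to divide $j+q_{k-1}$, which is less than $q_{k+1}\le q$. So $h_k$ is smooth on $W_k$. The intervals $F^jW_k$, $0\le j<q_k$, have multiplicity at most $3$, which bounds the negative variation.

From $H_1\circ F=H_0$ and (9) we get $SF\ge SH_0\ge-C$. From (12) we get $(F^j)'(t)\le C|F^jW_k|/(\zeta_k-t)$. The chain rule then gives $Sh_k\ge-C_1/(\zeta_k-t)^2$. Thus $\psi=h_k''/h_k'$ satisfies
$$\psi'\ge\tfrac12\psi^2-C_1/(\zeta_k-t)^2.$$
Fix $t$ and put $\ell=\zeta_k-t$. If $\psi(t)>(8+4\sqrt{C_1})/\ell$, then $\psi'\ge\psi^2/4$ on $[t,t+\ell/2]$, and $\psi$ blows up inside that interval. This is impossible, so $\psi\le C/(\zeta_k-t)$. Integrating this bound gives one of the required inequalities, and (12) gives the other. ∎

Define
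$$w_k=-h_k(\alpha),\ \ s_k=F_k'(0^+)\quad(k\text{ odd}),\qquad\quad w_k=h_k(\beta),\ \ \kappa_k=h_k'(\beta)\quad(k\text{ even}).$$
Then $s_n=\mu_r$. The next lemma says that the odd return maps behave like strong linear contractions and the even ones like square roots.

**Lemma 5.** *For odd $k$,*
$$F_k'\asymp s_k\ \text{ on }[0,w_{k-1}],\qquad s_k\le C\theta^k,\qquad w_k\le Cs_kw_{k-1}.\tag{13}$$
*For even $k$,*
$$F_k'(-u)\asymp\kappa_k/\sqrt u\ \text{ for }0<u\le w_{k-1},\qquad c\kappa_k^2\le w_k\le Cw_{k-1}.\tag{14}$$

*Proof.* Let $k$ be odd and put $x=x_{m_{k-1}}$. The map $h_{k-1}$ sends $[z_{-m_{k-1}},\beta]$ onto $[0,w_{k-1}]$ and $U$ onto $[w_{k-1},x]$. By (12) and Lemma 3,
$$w_{k-1}\le C\theta^kx\le C\theta^k(\zeta_k-\alpha).$$
So $\phi$ maps $[0,w_{k-1}]$ into the left half of $[\alpha,\zeta_k]$, and Lemma 4 gives the first claim in (13).

Since $m_k<m_{k-1}$, the map $F_k$ sends $[w_{k-1},x)$ into $[0,x)$. Its image misses $(w_{k-1},x)=h_{k-1}(\operatorname{int}U)$, because $F$ is injective and omits $\operatorname{int}U$. So the image lies in $[0,w_{k-1}]$. By (12), $s_k\le Cw_{k-1}/(x-w_{k-1})\le C\theta^k$. Also $F_k(w_{k-1})\ge0$ and $F_k(0)=-w_k$, which gives $w_k\le Cs_kw_{k-1}$. Lemma 4 further yields
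$$|h_k(U)|\ge cs_k(\zeta_k-\alpha)\ge c\theta^{-k}w_k.\tag{15}$$

Now let $k$ be even. Since $|U|\asymp1$, Lemma 4 gives $h_k'\asymp\kappa_k$ on the part of $W_k$ to the left of $\beta$. Hence $F_k'(-u)\asymp\kappa_k/\sqrt u$ for $-u\in(x_{-m_{k-1}-1},0)$. That interval contains $h_{k-1}(U)$. By (15), the estimate therefore holds for all $0<u\le c\theta^{-k}w_{k-1}$.

From the action of $F_k$ on indices, $F_k(-w_{k-1})\le0$ and $F_k(-u)>-u$. Since $F_k(0^-)=w_k$, integration gives
$$w_k\le C\kappa_k\sqrt{w_{k-1}},\qquad c\kappa_k\sqrt u\le w_k+u.$$
Taking $u$ to be a large constant times $w_{k-1}$ gives $\kappa_k^2\le Cw_{k-1}$, and hence $w_k\le Cw_{k-1}$. Taking $u$ to be a small constant times $\kappa_k^2$ then gives $w_k\ge c\kappa_k^2$. ∎

Put $Y_k=\ln(1/s_k)$ for odd $k$, and $Y_k=\ln(w_{k-1}/\kappa_k^2)$ for even $k$.

**Lemma 6.** *We have $Y_k\ge ck$, and*
$$Y_k=\begin{cases}(1-2^{-a_k})Y_{k-1}+Y_{k-2}+O(\ln Y_{k-1}),&k\text{ odd},\\[2pt] a_kY_{k-1}+2^{-a_{k-1}}Y_{k-2}+O(a_k),&k\text{ even}.\end{cases}\tag{16}$$

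*Proof.* Write $a=a_k$. First let $k$ be even, and put $s=s_{k-1}$. The points $b_j=F_{k-1}^j(w_{k-2})$ decrease to $b_a=w_k>0$. By (13),
$$b_{j+1}+w_{k-1}\asymp sb_j\qquad(0\le j<a).$$
In particular $w_{k-1}\le b_j$ for $j<a$, so $b_j\asymp sb_{j-1}$ for $0<j<a$. By (14), $b_a\le Cw_{k-1}$, so $w_{k-1}\asymp sb_{a-1}$. Therefore $w_{k-1}=s^aw_{k-2}\,e^{O(a)}$. The chain rule gives $\kappa_k=s^a\kappa_{k-2}\,e^{O(a)}$. Hence
$$Y_k=aY_{k-1}+\ln(w_{k-2}/\kappa_{k-2}^2)+O(a).\tag{17}$$
Together with (13) and (14), this gives $Y_k\ge ck$ for both parities.

Now let $k$ be odd. Put $Y=Y_{k-1}$, $\kappa=\kappa_{k-1}$ and $\lambda=w_{k-1}/\kappa^2\ge c$. The numbers $u_j=-F_{k-1}^j(-w_{k-2})/\kappa^2$ decrease from $u_0=e^Y$ to $u_a=w_k/\kappa^2\le C\theta^k\lambda$. By (14),
$$u_{j+1}+\lambda\asymp\sqrt{u_j}\qquad(0\le j<a).$$
Thus $\sqrt{u_{a-1}}\asymp\lambda$, and so $u_{a-1}\ge c\lambda$. It follows that $u_{j+1}\asymp\sqrt{u_j}$ for $j\le a-2$. Errors in $\ln u_j$ are halved at each step, so
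$$\ln u_j=2^{-j}Y+O(1)\quad(j<a),\qquad\ln\lambda=2^{-a}Y+O(1).\tag{18}$$
The second formula, inserted in (17), proves the even line of (16).

For the odd line, the chain rule gives
$$Y_k-Y_{k-2}=-\sum_{j<a}\ln F_{k-1}'(-\kappa^2u_j).$$
By (14) and (18), the $j$th term contributes $2^{-j-1}Y+O(1)$. This suffices if $a\le1+\log_2Y$.

For larger $a$ the orbit may linger in a bottleneck, and we must keep the errors from adding up. In this case $\lambda\asymp u_{a-1}\asymp u_{a-1}-u_a\asymp1$. Fix a large constant $\Lambda$, and let $j_0$ be the largest integer with $2^{-j_0}Y\ge\Lambda$. Then $j_0\le a-2$, and (18) gives $u_{j_0}\asymp u_{j_0}-u_{j_0+1}\asymp1$.

On $[-\kappa^2u_{j_0},-\kappa^2u_{a-1}]$ the function $\ln F_{k-1}'$ is bounded and has bounded negative variation. It therefore has bounded total variation. Applying the mean value theorem between successive orbit points gives
$$\sum_{j=j_0}^{a-2}\ln F_{k-1}'(-\kappa^2u_j)=\ln\frac{u_{a-1}-u_a}{u_{j_0}-u_{j_0+1}}+O(1)=O(1).$$
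The term $j=a-1$ is also $O(1)$. The terms $j<j_0$ contribute $(1-2^{-j_0})Y+O(j_0)$, which equals $(1-2^{-a})Y+O(\ln Y)$. ∎

*Proof of Theorem 2.* By Lemma 6, $Y_k$ obeys (4) with relative error $O(\ln Y_{k-1}/Y_{k-1})$. Once these errors are below $1/10$, we have $Y_{k+1}\ge0.9\,Y_k$ and $Y_{k+2}\ge1.3\,Y_k$ for odd $k$. So the errors are in fact $O(\theta_1^k)$ for some $\theta_1<1$, uniformly in $r$.

The ratios $t_k=Y_k/Q_k$ therefore satisfy
$$t_k=\big(1+O(\theta_1^k)\big)\big(\nu_kt_{k-1}+(1-\nu_k)t_{k-2}\big),$$
where $\nu_k$ is the share of the first term in (4). For odd $k$ we have $Q_{k-2}\le Q_{k-1}$, and for even $k$ we have $2^{-a_{k-1}}Q_{k-2}\le Q_{k-1}$. Hence $\nu_k\ge1/3$.

Fix $k$ and let $r\to\rho_0$. The first $k$ digits of $r$ become those of $\rho_0$. At $I_0$ there is no periodic orbit, so the orbits of $\alpha$ and $\beta$ never hit the jump. Thus $Y_k$ is continuous in $I$ at $I_0$, and $t_k$ tends to a positive limit.

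Since the errors are summable, all later ratios lie between two positive constants. Consequently
$$|t_k-t_{k-1}|\le\tfrac23|t_{k-1}-t_{k-2}|+C\theta_1^k,$$
so $|t_n-t_k|$ is exponentially small in $k$, uniformly in $r$. It follows that $t_n=\ln(1/\mu_r)/Q(r)$ has a positive finite limit as $r\to\rho_0$. This is (5).

For the lower bound on $\xi_r$, note that $1-2^{-a_k}\le a_k/2$ and $a_kq_{k-1}\ge q_k/2$. Suppose $k$ is odd and $Q_j\le\lambda q_j$ for $j=k-2,k-1$. Then (4) gives $Q_j\le\frac34\lambda q_j$ for $j=k,k+1$. Hence $Q(r)\le(3/4)^{n/2}q$.

Finally, when the digits equal $1$, two steps of (4) act by the matrix $\left(\begin{smallmatrix}1&1/2\\1&1\end{smallmatrix}\right)$, whose leading eigenvalue is $1+1/\sqrt2$. The corresponding growth factor for $q_k$ is $(3+\sqrt5)/2$. This gives $\gamma$. ∎

&nbsp;

In conclusion, the type of a right edge is governed by the number of digits of the locking ratio, compared with the logarithm of the distance to the critical current. A large denominator does not by itself force a discontinuous edge, and this is why tangent right edges can be infinite in number. Our constants are not explicit, and the ratios between the two thresholds of Theorem 1 are left undecided.

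The exceptions observed in [1] fit this picture. They are $3/2=[1;2]$, $7/5=[1;2,1,1]$ and $11/8=[1;2,1,2]$. Provided the $4/3$ plateau lies in the continuous range, all three have the smallest possible value $n-n_c=1$. This is a consistency check, since we have not computed the thresholds for that example.

In the language of phase transitions, each discontinuous edge has a finite coherence time, but these times diverge at every quasiperiodic state below $I_c$. The law of divergence is universal within the model. The leak, the drive amplitude and the current affect the constant in (5), while the growth $q/Q(r)$ depends only on the locking ratio.

For a recording with constant plus oscillatory current, the model thus predicts that patterns of similar length can lock at very different speeds near their right edges. A large digit in an even position multiplies $q$ and $Q$ alike. A large digit in an odd position multiplies $q$ but barely affects $Q$, and so lengthens the coherence time in proportion.

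&nbsp;

[1] J. R. Engelbrecht and R. Mirollo, *Dynamical phase transitions in driven integrate-and-fire neurons*, arXiv:0710.0391.

[2] J. P. Keener, F. C. Hoppensteadt and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).

[3] F. Rhodes and C. L. Thompson, J. London Math. Soc. **43**, 156 (1991).

[4] G. Derks, P. A. Glendinning and A. C. Skeldon, *Creation of discontinuities in circle maps*, arXiv:1903.06968.

[5] J. Graczyk, *Dynamics of circle maps with flat spots*, Fund. Math. **209**, 267 (2010).

[6] S. Crovisier, P. Guarino and L. Palmisano, *Ergodic properties of bimodal circle maps*, arXiv:1601.06807.

[7] J. Graczyk, L. B. Jonker, G. Świątek, F. M. Tangerman and J. J. P. Veerman, Commun. Math. Phys. **173**, 599 (1995).

[8] B. Tangue Ndawa, *Cherry maps with different critical exponents: bifurcation of geometry*, arXiv:2107.06105.

[9] L. Palmisano and B. Tangue, *A phase transition for circle maps with a flat spot and different critical exponents*, arXiv:1907.10909.

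[10] G. Świątek, Commun. Math. Phys. **119**, 109 (1988).

[11] M. Herman, *Conjugaison quasi-symétrique des homéomorphismes analytiques du cercle à des rotations*, manuscript.

[12] W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, 1993).
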